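# How Many Exact Gradients Does It Take to Debias a First-order Heuristic?

Claude

*Autonomous unpublished manuscript*

## Abstract

In approximate bi-level optimization (ABLO), exact outer gradients are expensive, while the first-order method (FOM) gives cheap but biased ones. Unbiased FOM (UFOM) restores convergence through occasional exact corrections. We determine how many corrections are necessary when FOM gradients are free. Let $\mathbb D$ bound the bias, let $\epsilon$ be the target gradient norm, and put $K=\mathbb D/\epsilon$ and $N=\Delta L/\epsilon^2$, where $\Delta$ is the initial gap and $L$ the smoothness of the objective. For all $N$ and $K$ above universal constants, the optimal number of exact gradients is of order

$$NK^2\exp\big(-\Theta(\sqrt{\log N}/K)\big).$$

For a single task the same formula holds without the factor $K^2$. Thus tuned UFOM is optimal if and only if $\mathbb D\gtrsim\epsilon\sqrt{\log N}$. Below this threshold, a recursive extrapolation scheme saves an unbounded but subpolynomial factor. As a special case, we obtain the complexity of finding stationary points of smooth functions with a small Lipschitz constant.

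## 1. Introduction

Approximate bi-level optimization (ABLO) minimizes a loss evaluated after $r$ steps of inner gradient descent (GD). It underlies gradient-based meta-learning (Finn et al., 2017) and hyperparameter optimization (Shaban et al., 2019). Differentiating through the inner loop requires storing or recomputing its states. Checkpointing (Griewank, 1992) and truncation (Shaban et al., 2019) reduce this cost, and the *first-order method* (FOM) avoids it by discarding all second derivatives.

Likhosherstov et al. (2021) showed that FOM can stay away from stationary points. They proposed the *unbiased first-order method* (UFOM), which computes an exact gradient with a small probability $q$, and they optimized $q$ for their convergence bound. This leaves open whether a different way of combining the two gradients needs far fewer exact ones. For instance, one could explore the FOM field extensively and correct it at a few well-chosen points.

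The standard lower bounds do not exclude this. The hard functions of Carmon et al. (2020) and Arjevani et al. (2023) have gradients as large as $\sqrt{\Delta L}$, so they fit inside the bias only if $\mathbb D\gtrsim\sqrt{\Delta L}$. A heuristic is of most interest when it is much more accurate than that.

We resolve the question for every bias above a constant multiple of $\epsilon$, and highlight the following results.

1. Even with free access to the entire FOM field, **every randomized algorithm needs $\Omega(NK^2e^{-C\sqrt{\log N}/K})$ exact gradients** (Th. 2). The proof constructs a new hard function whose Lipschitz constant can be as small as $O(\epsilon)$.

2. The exponential factor is real. An *extrapolated first-order method* (XFOM) needs only $O(NK^2e^{-c\sqrt{\log N}/K})$ exact gradients (Th. 1).

3. For smooth $\mathbb D$-Lipschitz functions, **the rate of gradient descent is optimal if and only if $\mathbb D\gtrsim\epsilon\sqrt{\log N}$** (Cor. 1).

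4. Above the threshold, UFOM is also optimal in total time, with a $q$ that depends on neither the bias nor the variance (Cor. 2).

Appendix A discusses related work. Appendices B and C contain the proofs.

## 2. Preliminaries

Norms are Euclidean. The letters $c,C$ and the symbols $\lesssim,\gtrsim,O(\cdot)$ refer to positive universal constants.

### 2.1 Approximate Bi-level Optimization

We use the notation of Likhosherstov et al. (2021). Given $\theta\in\mathbb R^s$ and a task $\mathcal T\sim p(\mathcal T)$, the inner loop is

$$\phi_0=V(\theta,\mathcal T),\qquad \phi_j=\phi_{j-1}-\alpha_j\tfrac{\partial}{\partial\phi}\mathcal L^{in}(\theta,\phi_{j-1},\mathcal T),\quad 1\le j\le r .$$

The objective is $\mathcal M^{(r)}(\theta)=\mathbb E\,\mathcal L^{out}(\theta,\phi_r,\mathcal T)$. We write $\mathcal G_{ex}(\theta,\mathcal T)$ for the full gradient of $\mathcal L^{out}(\theta,\phi_r,\mathcal T)$ in $\theta$. A point is *$\epsilon$-stationary* if $\|\nabla\mathcal M^{(r)}(\theta)\|\le\epsilon$.

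### 2.2 The First-order Heuristic and Its Debiasing

FOM and UFOM use, respectively,

$$\mathcal G_{FO}=\tfrac{\partial}{\partial\theta}\mathcal L^{out}+\big(\tfrac{\partial}{\partial\theta}V\big)^{\!\top}\tfrac{\partial}{\partial\phi}\mathcal L^{out},\qquad \mathcal G_{UFO}=\mathcal G_{FO}+\tfrac{\xi}{q}(\mathcal G_{ex}-\mathcal G_{FO}),$$

where $\xi\sim\mathrm{Bernoulli}(q)$. We call $\mathcal G_{ex}-\mathcal G_{FO}$ a *correction*. Let $\mathbb D$ and $\mathbb V$ be such that, for all $\theta$,

$$\mathbb E\|\mathcal G_{ex}-\mathcal G_{FO}\|^2\le\mathbb D^2,\qquad \mathbb E\|\mathcal G_{ex}\|^2\le\mathbb V^2. \tag{1}$$

Let $\nabla\mathcal M^{(r)}$ be $L$-Lipschitz and let $\mathcal M^{(r)}(0)-\inf\mathcal M^{(r)}\le\Delta$. Define

$$N=\Delta L/\epsilon^2,\qquad K=\mathbb D/\epsilon,\qquad \zeta=\sqrt{\log N}/K .$$

With a constant step size and $q\le\min(1,\mathbb D^2/\mathbb V^2)$, UFOM finds an $\epsilon$-stationary point using $O(NK^2)$ corrections (Appendix C).

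### 2.3 Counting Exact Gradients

We give the algorithm the whole field $G(\theta)=\mathbb E\,\mathcal G_{FO}(\theta,\mathcal T)$ for free. Its only other access to the problem is through *exact calls*. In an exact call, it chooses $\theta$ and either a fresh task or one drawn earlier. It receives $\mathcal G_{ex}$, $\mathcal G_{FO}$ and the outer loss. The algorithm may be randomized, and its memory and computation are unrestricted.

## 3. Extrapolated First-Order Method (XFOM)

Rescale so that $\epsilon=L=1$, and write $f=\mathcal M^{(r)}$. Then $f(0)-\inf f\le N$ and $\|\nabla f-G\|\le K$.

Suppose a stretch of descent leads from $x$ to $x'$. If the next stretch would end near $2x'-x$, then $G$ is enough to find an almost equally good point, and we can skip that stretch. Otherwise the trajectory turns, so it gains more descent per unit of displacement. This gain pays for skips at larger scales. To measure it, we use the *score*

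$$\Pi_k(x,y)=f(x)-f(y)-\frac{\|y-x\|^2}{20R_k},\qquad R_k=\frac{2^kB}{10},\quad B=\lceil N^{2/3}\rceil .$$

The recursion depth is $d=\lfloor\frac16\log_2N\rfloor$ if $K^2\le\log N$, and $d=0$ otherwise. Put $\sigma_0=\frac1{40}$ and, if $d\ge1$,

$$\sigma_k=\frac1{40}-\frac{k}{80d},\qquad \tau_k=\frac{R_k}{80d}.$$

The batch size is $m=1$ for a single task and $m=\lceil1600K^2\rceil$ otherwise.

> **Algorithm 1: $\mathrm{Descend}_0(x)$ (one block).**
> 1. Set $x_0=x$. For $t=0,\dots,B-1$:
>    - let $g_t$ be $G(x_t)$ plus the mean of $m$ fresh corrections at $x_t$;
>    - set $x_{t+1}=x_t-g_t/(10\|g_t\|)$, or $x_{t+1}=x_t$ if $g_t=0$.
> 2. If $\sum_t\|g_t\|\le B/5$, **halt** the whole method and output a uniformly random one of $x_0,\dots,x_{B-1}$. Otherwise return $x_B$.

> **Algorithm 2: $\mathrm{Descend}_{k+1}(x)$.**
> 1. Set $x'=\mathrm{Descend}_k(x)$ and $\bar x=2x'-x$.
> 2. Over the ball $\|y-x\|\le R_{k+1}$, let $y$ minimize
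> $$\int_0^1\langle G(\bar x+t(y-\bar x)),\,y-\bar x\rangle\,dt+K\|y-\bar x\|+\frac{\|y-x\|^2}{20R_{k+1}} .$$
> 3. Estimate $\Pi_{k+1}(x,y)-\Pi_k(x,x')$ to within $\tau_k$.
> 4. If the estimate is at least $\sigma_kR_k$, return $y$. Otherwise return $\mathrm{Descend}_k(x')$.

XFOM starts at $\theta=0$ and repeats $\theta:=\mathrm{Descend}_d(\theta)$ until a block halts. Step 2 makes no exact calls. Step 3 samples polylogarithmically many corrections on the segment $[x',y]$ (Appendix B.1).

## 4. Theoretical Results

We first state our assumptions. We then give matching upper and lower bounds, and apply them to Lipschitz objectives and to the choice of $q$.

### 4.1 Assumptions

The first assumption collects the regularity conditions of Likhosherstov et al. (2021). Its constants are arbitrary and do not enter our bounds.

**Assumption 1.** The losses $\mathcal L^{in},\mathcal L^{out}$ are twice differentiable. Uniformly over tasks, the first derivatives of $V,\mathcal L^{in},\mathcal L^{out}$ are bounded and Lipschitz, and $\frac{\partial^2}{\partial\theta\partial\phi}\mathcal L^{in}$ and $\frac{\partial^2}{\partial\phi^2}\mathcal L^{in}$ are Lipschitz. The objective is well defined, and $\nabla\mathcal M^{(r)}=\mathbb E\,\mathcal G_{ex}$.

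**Assumption 2.** $\nabla\mathcal M^{(r)}$ is $L$-Lipschitz, $\mathcal M^{(r)}(0)-\inf\mathcal M^{(r)}\le\Delta$, and the first bound in (1) holds.

Fix any $r\ge1$ and any $\alpha_1,\dots,\alpha_r>0$. Let $Q$ be the least budget of exact calls with which some algorithm finds an $\epsilon$-stationary point, with probability at least $2/3$, on every problem of any dimension satisfying both assumptions. Let $Q_1$ be the same quantity for problems with a single task.

### 4.2 Convergence of XFOM and a Matching Lower Bound

Below, $N_0$ and $K_0\ge1$ are universal constants.

**Theorem 1 (Convergence of XFOM).** *If $N\ge N_0$ and $K\ge1$, then*
$$Q_1\le CNe^{-c\zeta},\qquad Q\le CNK^2e^{-c\zeta}.$$

**Theorem 2 (Necessity of exact gradients).** *If $N\ge N_0$ and $K\ge K_0$, then*
$$Q_1\ge cNe^{-C\zeta},\qquad Q\ge cNK^2e^{-C\zeta}.$$
*The hard problems also satisfy $\mathbb E\|\mathcal G_{ex}\|^2\le\mathbb D^2$. The bound on $Q_1$ persists if the algorithm is granted any prescribed finite number of free forward passes, which return all inner iterates and loss values.*

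So UFOM's count $NK^2$ is optimal up to a constant exactly when $\zeta=O(1)$.

The dependence on the bias is abrupt. If $\mathbb D\le\epsilon/3$, no exact call is needed: the step $-G/(2L)$ decreases the objective by at least $\|G\|^2/(8L)$ until $\|G\|\le2\epsilon/3$. At $\mathbb D=K_0\epsilon$, the required number of calls is already $Ne^{-\Theta(\sqrt{\log N})}$.

The hard function is built from counts $S_k$ of the coordinates exceeding roughly $2^{k/2}$. A soft minimum of $S_k+\kappa2^k$ over $k$ has gradient norm of order $\sqrt\kappa$, unless many scales tie. A tie averages up to $\log N$ nearly orthogonal gradients and shrinks the norm by $\sqrt{\log N}$. This explains the threshold. To go below it, we nest $\ell$ soft minima with increasing prices $\kappa$. They must share the $\log N$ scales, so the shrinkage improves to $\sqrt{\log N}/\ell$. The nesting costs a factor $4^\ell$ in the lower bound, and we take $\ell\approx\zeta$.

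### 4.3 Smooth Lipschitz Objectives

Taking $G\equiv0$ gives a statement about ordinary nonconvex optimization.

**Corollary 1.** *Let $N\ge N_0$ and $K\ge K_0$. For $L$-smooth, $\mathbb D$-Lipschitz functions with initial gap $\Delta$, the randomized first-order complexity of finding an $\epsilon$-stationary point lies between $cNe^{-C\zeta}$ and $CNe^{-c\zeta}$. For unbiased stochastic gradients with second moment at most $\mathbb D^2$, both bounds are multiplied by $K^2$.*

Indeed, the proof of Theorem 1 uses only smoothness, the gap and the first two moments of the corrections, so it applies with $G\equiv0$. The hard objectives of Theorem 2 belong to these classes.

### 4.4 Optimal Choice of $q$

Now suppose $G$ is no longer free. As in Likhosherstov et al. (2021), evaluating $\mathcal G_{FO}$ takes time $C_{det}$, and a correction takes a further $C_{rnd}$.

**Corollary 2.** *Let $N$ be sufficiently large, $C_{det}\le C_{rnd}$, and $\mathbb V\ge\mathbb D\ge\epsilon\sqrt{\log N}$. Under Assumptions 1–2 and (1), the least time in which an algorithm using these two kinds of calls finds an $\epsilon$-stationary point with probability $2/3$ is*
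$$\Theta\big(\Delta L\,(C_{det}\mathbb V^2+C_{rnd}\mathbb D^2)/\epsilon^4\big).$$
*UFOM attains it with a constant step size and $q=C_{det}/C_{rnd}$.*

If gradients and Hessian-vector products have unit cost, constant-memory UFOM has $C_{det}=r+1$ and $C_{rnd}=r(r+1)/2$. For $r\ge2$ this gives $q=2/r$.

### 4.5 Scope of the Bounds

Theorem 1 bounds exact calls, not running time. Step 2 of Algorithm 2 is a convex program when $G$ is the gradient of a convex function, as in Corollary 1. In general it is nonconvex.

The constant $L$ is the smoothness of the averaged objective, which is the quantity used in UFOM's convergence proof. In our multi-task examples, individual tasks may be less smooth. The bound on $Q$ therefore does not exclude variance reduction when every task is $L$-smooth. The bound on $Q_1$ applies in that setting too.

## 5. Conclusion

We characterized the number of exact gradients needed to debias a first-order heuristic. Independent random corrections are optimal once the bias reaches order $\epsilon\sqrt{\log N}$. Below that level, the best possible saving is $\exp(\Theta(\epsilon\sqrt{\log N}/\mathbb D))$. The constant in this exponent and the range $\epsilon/3<\mathbb D<K_0\epsilon$ remain open.

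---

# Supplementary Materials

## A. Related Work

**Biased gradients and proxies.** Ajalloeian and Stich (2020) analyze SGD with a biased oracle alone, and Shyam and Bullins (2026) give matching lower bounds. The accuracy in both is limited by the bias. Chayti and Karimireddy (2022) and Woodworth et al. (2023) combine unbiased gradients with a cheap proxy whose Hessian is close to that of the objective. Our step 2 resembles the proximal proxy step of the latter work. However, our similarity condition is (1), and $G$ need not be a gradient field.

**Lower bounds for stationary points.** The closest results are the $\Omega(N)$ bound of Carmon et al. (2020) and its stochastic extension by Arjevani et al. (2023). Their functions have Lipschitz constant of order $\epsilon\sqrt N$, as recorded for example by Buzaglo and Kornowski (2026). Shortening their chain until it fits inside the bias gives only $Q_1\gtrsim\min(N,K^2)$. We borrow from these two papers the chain of gated coordinates, its random embedding through a bounded map, and the Bernoulli gate with a smooth progress indicator. The new ingredient is the function in Lemmas 2–5. Kornowski (2026) treats Goldstein stationarity for nonsmooth Lipschitz functions. We know of no earlier result that determines the dependence on $K$ for smooth objectives.

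**Paths in Hilbert space.** The idea that a short path cannot turn at every scale comes from the $\sqrt{\log n}$ distortion of trees of depth $n$ (Bourgain, 1986; Matoušek, 1999; Lee et al., 2009). It also underlies selective prediction (Drucker, 2013; Qiao and Valiant, 2019). Lemma 1 adapts this idea to descent trajectories.

## B. Proofs

### B.1 Theorem 1

We use the units of Section 3. Call a block *accurate* if $\sum_t\|g_t-\nabla f(x_t)\|\le B/20$. Call an estimate in step 3 *accurate* if its error is at most $\tau_k$.

Each block within a call to $\mathrm{Descend}_k$ has an address in $\{0,1\}^k$. The digit is 0 for the recursive call in step 1 and 1 for the one in step 4. Give a block with $i$ ones the weight $(1+\gamma)^i$, where $\gamma=1/(60K\sqrt d)$, or $\gamma=0$ if $d=0$. Put $\nu=R_0/40$.

**Lemma 1.** *Suppose $\mathrm{Descend}_k(x)$ returns $y$, all its blocks and estimates are accurate, and its blocks have total weight $W$. Then $\|y-x\|\le R_k$ and*
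$$\Pi_k(x,y)\ge\sigma_kR_k+\nu W .$$

*Proof.* The distance bound is immediate by induction. For $k=0$, smoothness gives
$$f(x_t)-f(x_{t+1})\ge\tfrac1{10}\big(\|g_t\|-\|g_t-\nabla f(x_t)\|-\tfrac1{20}\big).$$
The block did not halt, so it decreases $f$ by at least $R_0(\frac15-\frac1{20}-\frac1{20})=R_0/10$. Hence $\Pi_0\ge R_0/20=\sigma_0R_0+\nu$.

Consider level $k+1$, and note that $\sigma_{k+1}R_{k+1}=2\sigma_kR_k-2\tau_k$. Let $W_1$ be the weight of the first recursive call. If step 4 returns $y$, then
$$\Pi_{k+1}(x,y)\ge\Pi_k(x,x')+\sigma_kR_k-\tau_k\ge\sigma_{k+1}R_{k+1}+\nu W_1 .$$

Otherwise, let the second call return $x''$ and have weight $W_2$, so that $W=W_1+(1+\gamma)W_2$. Put $\delta=\|x''-\bar x\|$. By the parallelogram identity,
$$\Pi_{k+1}(x,x'')=\Pi_k(x,x')+\Pi_k(x',x'')+\frac{\delta^2}{40R_k}. \tag{2}$$

For any $y$, the integral in step 2 is within $K\|y-\bar x\|$ of $f(y)-f(\bar x)$. Since $x''$ is feasible in that step, the minimizer satisfies $\Pi_{k+1}(x,y)\ge\Pi_{k+1}(x,x'')-2K\delta$. As $y$ was rejected,
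$$\sigma_kR_k+\tau_k\ \ge\ \Pi_{k+1}(x,y)-\Pi_k(x,x')\ \ge\ \sigma_kR_k+\nu W_2-2K\delta .$$
Therefore
$$\gamma\nu W_2\le2\gamma K\delta+\tau_k\le\frac{\delta^2}{40R_k}+40\gamma^2K^2R_k+\tau_k\le\frac{\delta^2}{40R_k}+2\tau_k .$$
Substituting into (2) gives $\Pi_{k+1}(x,x'')\ge2\sigma_kR_k-2\tau_k+\nu W$. ∎

*Proof of Theorem 1.* Suppose first that all blocks and estimates are accurate. By Lemma 1, each completed call to $\mathrm{Descend}_d$ decreases $f$ by at least $R_d/80+\nu W$. So there are at most $80N/R_d$ such calls, and their total weight is at most $N/\nu$.

By Hoeffding's inequality, at most $2^de^{-d/8}$ addresses have fewer than $d/4$ ones. Every other block has weight at least $(1+\gamma)^{d/4}$. Including the unfinished call, the number of blocks is at most
$$\frac{80N}{R_0}e^{-d/8}+\frac{40N}{R_0}(1+\gamma)^{-d/4}+2^d\ \le\ C\frac NBe^{-c\zeta}. \tag{3}$$
For $d\ge1$ we used $d\gtrsim\zeta$, $\gamma d\gtrsim\zeta$ and $2^d\le N^{1/6}$. For $d=0$ we used $\zeta<1$. We abort the method if it exceeds the bound (3).

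Next we bound the probability of inaccuracy. Given the past, the error $\|g_t-\nabla f(x_t)\|$ has second moment at most $1/1600$, and hence mean at most $1/40$. Chebyshev's inequality for the centered martingale shows that a block is inaccurate with probability at most $1/B$.

In step 3, the only unknown quantity is $f(x')-f(y)$. It equals a line integral of $G$ plus
$$\mathbb E\big\langle(\mathcal G_{ex}-\mathcal G_{FO})(y+t(x'-y),\mathcal T),\,x'-y\big\rangle,\qquad t\sim\mathrm{Unif}[0,1].$$
The random variable has second moment at most $9K^2R_k^2$. A median of means over $O(K^2d^2\log N)$ samples is therefore accurate with probability at least $1-N^{-2}$. There are at most $d$ estimates per block, and $K^2\le\log N$ when $d\geq1$. So estimates cost $O(\log^5N)=O(B)$ calls per block.

By a union bound, everything is accurate with probability $1-O(N^{-1/3})$. In that case the method halts within the bound (3). In the halting block, the average of $\|\nabla f(x_t)\|$ is at most $\frac15+\frac1{20}=\frac14$, so the output is stationary with probability at least $3/4$. The number of exact calls is $O(mNe^{-c\zeta})$. ∎

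### B.2 Theorem 2

We construct the hard function in five lemmas. Fix integers $n\ge2$ and $\ell\ge3$, and a real $\Lambda\ge1$, such that $\Lambda\ell\ge\sqrt{\log n}$. Put
$$\kappa_j=\Lambda^24^{j-\ell},\qquad b_k=2^k .$$
Let $\bar k$ be the least integer with $\kappa_0(b_{\bar k}-2)>n$. Then $\bar k\lesssim\log n+\ell$. *Scales* are indices in $\{0,\dots,\bar k\}$.

Let $\psi(t)$ equal $0$ for $t\le0$, $1-(1-t^2)^2$ on $[0,1]$, and $1$ for $t\ge1$. For $z\in\mathbb R^n$ define
$$S_k(z)=\sum_{i=1}^n\psi\big(z_i/\sqrt{b_k}\big),\qquad \omega(\kappa)=\min_k\,\big(S_k(z)+\kappa b_k\big).$$
Each $\nabla S_k$ is $8$-Lipschitz and has entries in $[0,2]$. Call a scale $k$ *$\kappa$-good* at $z$ if $S_k+\kappa b_k\le\omega(5\kappa/4)$.

**Lemma 2.** *Let $k$ be $\kappa$-good, with $\kappa\ge\kappa_0$.*

*(a) If $k'$ is $\kappa'$-good and $\kappa'\ge4\kappa$, then $k'\le k$.*

*(b) For every $k'\ge k$, we have $\langle\nabla S_k,\nabla S_{k'}\rangle\le96\,\kappa\,2^{k-k'}$.*

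*(c) If $k\ge1$, then $\|\nabla S_k\|^2\ge3\kappa/4$.*

*Proof.* (a) Compare each of $k,k'$ with the other and add the two inequalities. This gives $(\kappa'-\frac54\kappa)b_{k'}\le(\frac54\kappa'-\kappa)b_k$, so $b_{k'}<2b_k$.

(b) Comparison with scale $0$ shows that $\bar k$ is not good, so $k<\bar k$. Put $t_i=z_i^2/b_k$, and let sums run over the $i$ with $0<z_i<\sqrt{b_k}$. Comparison with $k+1$ gives
$$\tfrac32\kappa b_k\ge S_k-S_{k+1}\ge\sum\big[(1-\tfrac{t_i}2)^2-(1-t_i)^2\big]\ge\tfrac14\sum t_i .$$
Since $0\le\partial_iS_{k'}\le4(z_i)_+/b_{k'}$ at every scale, the inner product is at most $16\sum t_i/b_{k'}\le96\kappa b_k/b_{k'}$.

(c) Comparison with $k-1$ gives
$$\tfrac38\kappa b_k\le S_{k-1}-S_k=\sum\big[(1-t_i)^2-(1-2t_i)_+^2\big]\le8\sum t_i(1-t_i)^2=\tfrac12b_k\|\nabla S_k\|^2. \qquad∎$$

We now nest $\ell$ soft minima. Write $|\cdot|$ for the $\ell_1$ norm, set $a=1/1200$, and consider the compact convex set
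$$\mathcal K=\big\{(\lambda,\mu)\in\mathbb R_+^{\bar k+1}\times\mathbb R_+^{\bar k+1}:\ |\lambda|=1,\ \ a\|\lambda\|^2\le|\mu|\le1\big\}.$$
Put $Z_\ell\equiv n+\kappa_\ell$. For $j=\ell-1,\dots,0$, define
$$Z_j=Z_{j+1}+\frac12\min_{(\lambda,\mu)\in\mathcal K}\sum_k\Big[(\lambda_k+\mu_k)(S_k-Z_{j+1})+\kappa_jb_k\Big(\lambda_k+\frac{\lambda_k^2}{16}+64\mu_k+4\mu_k^2\Big)\Big]. \tag{4}$$
The objective is strongly convex, so it has a unique minimizer $(\lambda_j,\mu_j)$. By Danskin's theorem, $Z_j$ is continuously differentiable, and
$$\nabla Z_j=\tfrac12\sum_k(\lambda_{jk}+\mu_{jk})\nabla S_k+\tfrac12(1-|\mu_j|)\nabla Z_{j+1}. \tag{5}$$
With $w_j=\prod_{i<j}(1-|\mu_i|)$, this unrolls to
$$\nabla Z_0=\sum_{j<\ell}2^{-j-1}w_j\sum_k(\lambda_{jk}+\mu_{jk})\nabla S_k. \tag{6}$$
The constraint in $\mathcal K$ and telescoping give
$$a\sum_jw_j\|\lambda_j\|^2\le\sum_jw_j|\mu_j|\le1. \tag{7}$$
Thus a level that contributes a large gradient switches off the later levels. Call level $j$ *slack* if $|\mu_j|>a\|\lambda_j\|^2$.

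**Lemma 3.** *(a) Scales in $\operatorname{supp}\lambda_j$ are $\kappa_j$-good, and scales in $\operatorname{supp}\mu_j$ are $64\kappa_j$-good.*

*(b) If $j\le\ell-2$ is slack, then $\operatorname{supp}\mu_j$ has at most five elements. If also $j\le\ell-3$, so does $\operatorname{supp}\lambda_{j+2}$.*

*Proof.* We first note that $Z_j\ge\omega(\kappa_j)$. This holds for $j=\ell$. For $j<\ell$ it follows by induction, since (4) is at least a convex combination of $Z_{j+1}$ and the numbers $S_k+\kappa_jb_k$.

Write $\kappa=\kappa_j$. The partial derivatives of the sum in (4) have the form $S_k-Z_{j+1}+t\kappa b_k$. Here $t\in[1,\frac98]$ for $\lambda_k$, and $t\in[64,72]$ for $\mu_k$.

(a) If $\mu_{jk}>0$, we may move some of this mass to any $k'$. Optimality gives $S_k+64\kappa b_k\le S_{k'}+72\kappa b_{k'}$, so $k$ is $64\kappa$-good.

Now let $\lambda_{jk}>0$, and let $k'$ attain $\omega(5\kappa/4)$. We may assume $k'\neq k$. Note that $S_{k'}\le\omega(4\kappa)\le Z_{j+1}$. Move a small mass $\eta$ from $\lambda_k$ to $\lambda_{k'}$, which raises $\|\lambda\|^2$ by at most $2\eta$. If $|\mu|<1$, also add $2a\eta$ to $\mu_{k'}$. The result is feasible, so optimality gives
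$$S_k+\kappa b_k\le S_{k'}+\big(\tfrac98+144a\big)\kappa b_{k'}\le\omega(5\kappa/4).$$

(b) Let $k=\min\operatorname{supp}\mu_j$. Slackness allows us to decrease $\mu_k$, so $S_k+64\kappa b_k\le Z_{j+1}$. For any $k'$, evaluating (4) at level $j+1$ on the unit vectors $(\lambda,\mu)=(e_{k'},e_k)$ gives
$$2Z_{j+1}\le S_{k'}+\tfrac{17}4\kappa b_{k'}+S_k+272\kappa b_k .$$
Hence $S_k\le S_{k'}+\frac{17}4\kappa b_{k'}+144\kappa b_k$.

If $k'$ is $16\kappa$-good or $64\kappa$-good, then also $S_{k'}+16\kappa b_{k'}\le S_k+80\kappa b_k$. Adding the last two inequalities yields $b_{k'}<20b_k$, that is, $k'\le k+4$. By part (a) and Lemma 2(a), both supports lie in $\{k,\dots,k+4\}$. ∎

**Lemma 4.** *For all $z$ and $j$, $\|\nabla Z_j\|\lesssim\sqrt{\kappa_j}$. If some coordinate of $z$ lies in $[\frac14,\frac35]$, then $\|\nabla Z_0\|\gtrsim2^{-\ell}$.*

*Proof.* Let $m_j$ be the size of $\operatorname{supp}\lambda_j$. By Lemmas 2(a) and 3(a), the supports are ordered:
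$$\max\operatorname{supp}\lambda_{j+1}\le\min\operatorname{supp}\lambda_j,\qquad\text{so}\qquad\sum_jm_j\le\bar k+\ell. \tag{8}$$

*Upper bound.* We treat $Z_0$. The same argument applies from any starting level. By Lemma 2(b) and (7), the $\mu$-terms in (6) have total norm $\lesssim\sqrt{\kappa_0}$. The $\lambda$-terms sum to $\frac12\sqrt{\kappa_0}\sum_jw_jv_j$, where
$$v_j=\kappa_j^{-1/2}\sum_k\lambda_{jk}\nabla S_k .$$

Lemma 2(b) gives $\|v_j\|^2\lesssim\sum_{k,k'}\lambda_{jk}\lambda_{jk'}2^{-|k-k'|}\lesssim\|\lambda_j\|^2$. For $i<j$, (8) shows that the supports of $\lambda_i$ and $\lambda_j$ are at distance at least $\sum_{i<t<j}(m_t-1)$. Since $\sqrt{\kappa_j/\kappa_i}=2^{j-i}$, Lemma 2(b) and Cauchy–Schwarz give
$$\langle v_i,v_j\rangle\lesssim\|\lambda_i\|\|\lambda_j\|\min\Big(1,\prod_{i<t<j}2^{2-m_t}\Big).$$
Also $|\mu_t|\ge a/m_t$, so $w_j\le\prod_{i<t<j}(1-a/m_t)$.

Fix $\beta\in(0,1)$ with $2^\beta\sqrt{1-a}<1$. Checking $m=1$, $m=2$ and $m\ge3$ separately shows that
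$$\vartheta:=\sup_{m\in\mathbb N}\,2^{\beta(2-m)}\sqrt{1-a/m}<1 .$$
Using $\min(1,x)\le x^\beta$ and $w_iw_j\le\sqrt{w_iw_j}\sqrt{w_j}$, we obtain for all $i\le j$
$$w_iw_j\langle v_i,v_j\rangle\lesssim\vartheta^{\,j-i}\big(\sqrt{w_i}\|\lambda_i\|\big)\big(\sqrt{w_j}\|\lambda_j\|\big).$$
Summing and applying (7) gives $\|\sum_jw_jv_j\|^2\lesssim\sum_jw_j\|\lambda_j\|^2\lesssim1$.

*Lower bound.* All vectors in (6) have nonnegative entries, so
$$\|\nabla Z_0\|^2\ge\sum_{j,k}4^{-j-1}w_j^2(\lambda_{jk}^2+\mu_{jk}^2)\|\nabla S_k\|^2. \tag{9}$$
For $k\ge1$ in the support of $\lambda_j$ or $\mu_j$, Lemma 2(c) gives $4^{-j}\|\nabla S_k\|^2\gtrsim\Lambda^24^{-\ell}$. For $k=0$, the hypothesis gives $\|\nabla S_0\|\gtrsim1$. Hence
$$\|\nabla Z_0\|^2\gtrsim4^{-\ell}\mathcal E,\qquad \mathcal E:=\sum_jw_j^2(\|\lambda_j\|^2+\|\mu_j\|^2).$$
It remains to treat the case $\mathcal E<1/320$.

In this case no level $j\le\ell-3$ with $w_j\ge\frac12$ is slack. Otherwise, Lemma 3(b) would give $\mathcal E\ge1/320$ in each of the following three cases.

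- If $|\mu_j|\ge\frac12$, then $\|\mu_j\|^2\ge\frac1{20}$.
- If $|\mu_j|<\frac12\le|\mu_{j+1}|$, then $w_{j+1}\ge\frac14$ and level $j+1$ is slack, so $\|\mu_{j+1}\|^2\ge\frac1{20}$.
- If both are below $\frac12$, then $w_{j+2}\ge\frac18$ and $\|\lambda_{j+2}\|^2\ge\frac15$.

By induction, $w_j\ge\frac12$ for all $j\le\ell-3$. Indeed, if this holds at all earlier levels, none of them is slack, and
$$1-w_j=\sum_{i<j}w_i|\mu_i|=a\sum_{i<j}w_i\|\lambda_i\|^2\le2a\mathcal E<\tfrac12 .$$
For these levels $\lambda_{j0}^2\le4\mathcal E<\frac14$, so $\sum_{k\ge1}\lambda_{jk}^2\ge1/(4m_j)$. Keeping only the terms with $k\ge1$ in (9), and using (8),
$$\|\nabla Z_0\|^2\gtrsim\Lambda^24^{-\ell}\sum_{j\le\ell-3}\frac1{m_j}\ge\Lambda^24^{-\ell}\frac{(\ell-2)^2}{\bar k+\ell}\gtrsim4^{-\ell}.$$
The last step uses $\Lambda^2\ell^2\ge\max(\log n,\ell)$. ∎

**Lemma 5.** *The function $Z=Z_0$ has an $O(1)$-Lipschitz gradient, and $\sup Z-\inf Z\le n$. Moreover $0\le\partial_iZ\le2$, and $\partial_iZ=0$ unless $0<z_i<\sqrt{b_{\bar k}}$.*

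*Proof.* Recursion (4) defines $Z$ as a function of the vector $(S_k)\in[0,n]^{\bar k+1}$. As in (5), its partial derivatives are nonnegative and sum to at most $1$. This proves every claim except smoothness.

Fix $j$ and points $z,z'$ with $\|z-z'\|\le\sqrt{\kappa_0}$. Primes denote values at $z'$. Put $P=\lambda_j+\mu_j$ and $A_k=S_k-Z_{j+1}$. If $P_k>0$ or $P_k'>0$, then $\|\nabla A_k\|\lesssim\sqrt{\kappa_j}$ on the segment $[z,z']$. This follows from Lemmas 2(b), 3(a) and 4, since $\nabla S_k$ is $8$-Lipschitz.

Adding the variational inequalities for (4) at the two points gives
$$\kappa_j\sum_kb_k(P_k-P_k')^2\lesssim\sum_k|P_k-P'_k|\,|A_k-A_k'|\lesssim\sqrt{\kappa_j}\,\|z-z'\|\,|P-P'| .$$
Since $\sum_k1/b_k\le2$, the left side is at least $\kappa_j|P-P'|^2/2$. Thus $|P-P'|\lesssim\|z-z'\|/\sqrt{\kappa_j}$. By (5),
$$\nabla Z_j-\nabla Z_j'=\tfrac12\sum_kP_k(\nabla S_k-\nabla S_k')+\tfrac12\sum_k(P_k-P_k')\nabla A_k'+\tfrac12(1-|\mu_j|)(\nabla Z_{j+1}-\nabla Z_{j+1}').$$
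The first two terms are $O(\|z-z'\|)$. Subdividing longer segments, we get $\operatorname{Lip}(\nabla Z_j)\le C+\frac12\operatorname{Lip}(\nabla Z_{j+1})$. Since $Z_\ell$ is constant, the claim follows. ∎

Next we make the coordinates open one at a time. Let $\pi$ be either $1$ or $(1+\Lambda^24^{-\ell})^{-1}$. Let $\xi\in\{0,1\}^n$ have independent $\mathrm{Bernoulli}(\pi)$ entries.

**Lemma 6.** *There are $C^\infty$ functions $F_\xi:\mathbb R^n\to\mathbb R$, with mean $F$, such that:*

*(a) $\nabla F$ is $O(1)$-Lipschitz, $F(0)-\inf F\le n+1$, and $\langle\nabla F(x),x\rangle$ is bounded below.*

*(b) $\mathbb E\|\nabla F_\xi\|^2\le H^2$ everywhere, where $H=C\Lambda2^{-\ell}$.*

*(c) $\|\nabla F(x)\|\gtrsim2^{-\ell}$ whenever $|x_n|<\frac12$.*

*(d) Let $0\le t<n$. On the set where $|x_i|<\frac12$ for all $i>t$, $F_\xi(x)$ depends only on $x_1,\dots,x_{t+1}$ and $\xi_1,\dots,\xi_{t+1}$. If $\xi_{t+1}=0$, it does not depend on $x_{t+1}$ there.*

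*Proof.* Fix a nondecreasing $C^\infty$ function $\Gamma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. With the convention $x_0=3$, define
$$z_i(x)=\frac{x_i-1}{20}+\frac{\Gamma(x_{i-1}-2)}2,\qquad y_i(x)=\frac{\Gamma(x_{i-1}-2)}2\Big[1-\Gamma\Big(\sum_{j\ge i}(x_j-1)_+^2\Big)\Big],$$
$$F=-Z(z)+2^{-\ell}\Big(1+\sum_i(-x_i-1)_+^2\Big)^{1/2},$$
$$F_\xi=F+\sum_i\Big(\frac{\xi_i}\pi-1\Big)Y_i,\qquad Y_i=Z(z-y_ie_i)-Z(z).$$
We verify the claims for these $C^1$ functions, with $1$ in place of $\frac12$, and then smooth them.

(a) The map $z(x)$ has an $O(1)$ Jacobian. Its second derivatives contribute to the Hessian of $Z\circ z$ a diagonal matrix with $O(1)$ entries, because $|\partial_iZ|\le2$. The second term of $F$ has a $1$-Lipschitz gradient and is minimal at $0$. So Lemma 5 gives smoothness and a gap of at most $n$. Moreover,
$$-C\le\partial_iF\le0,\qquad\text{and}\qquad\partial_iF=0\ \text{ for }x_i\ge20\sqrt{b_{\bar k}}+3. \tag{10}$$
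This bounds $\langle\nabla F(x),x\rangle$ from below.

(b) At each $x$, at most one $y_i$ is nonzero. Indeed, $y_j>0$ forces $x_{j-1}>2$, and then $y_i=0$ for all $i<j$. Where $y_i=0$, nonnegativity gives $\nabla y_i=0$, and hence $\nabla Y_i=0$. Elsewhere $y_i\le\frac12$ and $\|\nabla y_i\|\lesssim1$, so $\|\nabla Y_i\|\lesssim1$ by Lemma 5. By Lemma 4,
$$\mathbb E\|\nabla F_\xi\|^2\le\|\nabla F\|^2+C(1/\pi-1)\lesssim\Lambda^24^{-\ell}.$$

(c) Both terms of $F$ are nonincreasing in every coordinate, so their gradients cannot cancel. Let $i$ be the first index with $x_i<3$. If $x_i<-4$, the second term has gradient norm $\gtrsim2^{-\ell}$. Otherwise $z_i\in[\frac14,\frac35]$. Since $-\partial_jF\ge\partial_jZ/20$ for all $j$, Lemma 4 applies.

(d) On this set, $z_i<0$ and $y_i=0$ for $i\ge t+2$. Neither the $y_i$ nor the second term of $F$ depend on coordinates beyond $t$. Since $Z$ depends only on the positive part of $z$, the first claim follows.

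Now let $\xi_{t+1}=0$ and fix $x_1,\dots,x_t$. We have $z_{t+1}-y_{t+1}=(x_{t+1}-1)/20<0$. If $y_{t+1}=0$, then $z_{t+1}<0$ and no term depends on $x_{t+1}$. If $y_{t+1}>0$, then $F_\xi=F-Y_{t+1}$. This evaluates $Z$ only at $z-y_{t+1}e_{t+1}$, so again it does not depend on $x_{t+1}$.

Finally, convolve every $F_\xi$ with one $C^\infty$ probability density supported in a small ball. Smoothness and (b) are preserved by Jensen's inequality. So is (10), with its threshold increased by one. For a small enough radius, the gap is at most $n+1$, and (c) and (d) hold with $\frac12$. For (c) we use that $\nabla F$ is Lipschitz. ∎

*Proof of Theorem 2.* We hide the chain in high dimension, realize it as an ABLO problem, and bound the progress of any algorithm.

**Step 1: Hiding the chain.** Let $U\in\mathbb R^{s\times n}$ have independent columns $u_i\sim\mathcal N(0,I/s)$. For $s$ large, its singular values lie in $[\frac12,2]$ with probability at least $0.99$. Call such a $U$ *regular*. For $R\ge\max(1,H)$, define
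$$\rho(\theta)=\frac\theta{\|\theta\|}\int_0^{\|\theta\|}\big(1-\Gamma(t/R-2)\big)dt,\qquad h(\theta)=3H\int_0^{\|\theta\|}\Gamma(t/R-1)\,dt .$$
The map $\rho$ is the identity on the ball of radius $2R$. It is $1$-Lipschitz, has norm at most $3R$, and has second derivative $O(1/R)$. Put
$$g_\xi(\theta)=F_\xi(U^\top\rho(\theta)),\qquad M=\mathbb E\,g_\xi+h .$$
For regular $U$, the gradient of $M$ is $O(1)$-Lipschitz and $M(0)-\inf M\le n+1$. Both $\nabla g_\xi$ and $\nabla(g_\xi+h)$ have second moment $O(H^2)$.

Let $x=U^\top\rho(\theta)$ and suppose $|x_n|<\frac12$. If $\|\theta\|\ge2R$, then $\|\nabla M\|\ge3H-2H=H$. If $\|\theta\|<2R$, then $\nabla M=U\nabla F(x)+\nabla h$. Since $\nabla h$ is radial and vanishes for $\|\theta\|\le R$,
$$\|\nabla M\|^2\ge\tfrac14\|\nabla F(x)\|^2-\frac{6H}R\big(-\langle\nabla F(x),x\rangle\big)_+ .$$
By Lemma 6(a) and (c), we can choose $R$, depending only on $n,\ell,\Lambda$, so that
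$$|x_n|<\tfrac12\quad\Longrightarrow\quad\|\nabla M(\theta)\|>c2^{-\ell}. \tag{11}$$

Rescale values and arguments so that the threshold in (11) becomes $\epsilon$ and the smoothness bound becomes $L$. For a universal $C_1\geq1$, the gap is then at most $C_1n4^\ell\epsilon^2/L$, and both second moments are at most $(C_1\Lambda\epsilon)^2$. We take $K_0=C_1$ and
$$\Lambda=\frac K{C_1},\qquad\ell=\max\Big(3,\Big\lceil\frac{\sqrt{\log N}}\Lambda\Big\rceil\Big),\qquad n=\Big\lfloor\frac N{C_14^\ell}\Big\rfloor .$$
Then $\ell\le3+C_1\zeta$ and $\ell\le3+\sqrt{\log N}$, so $n\ge2$ for $N\ge N_0$. The gap is at most $\Delta$ and the second moments are at most $\mathbb D^2$. The rescaling does not affect the remaining steps, so we suppress it.

**Step 2: The ABLO problem.** Let the tasks be the vectors $\xi$ of positive probability. There is a single task when $\pi=1$. Let $\phi$ be a scalar, and set
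$$V\equiv0,\qquad\mathcal L^{in}(\theta,\phi,\xi)=-\frac{g_\xi(\theta)\chi(\phi)}{\alpha_1+\dots+\alpha_r},\qquad\mathcal L^{out}(\theta,\phi,\xi)=\phi+h(\theta).$$
Here $\chi$ is smooth and compactly supported, with $\chi(\phi)=\phi$ for $|\phi|\le1+\sup_{\xi,\theta}|g_\xi(\theta)|$. The inner loop gives $\phi_r=g_\xi(\theta)$. Therefore
$$\mathcal M^{(r)}=M,\qquad\mathcal G_{FO}=\nabla h,\qquad\mathcal G_{ex}=\nabla g_\xi+\nabla h .$$
There are finitely many tasks, and each $g_\xi$ is bounded together with its derivatives of every order. So Assumptions 1–2 hold for every regular $U$. The free field $G=\nabla h$ does not depend on $U$.

**Step 3: Bounding progress.** Consider an algorithm with at most $n/(10\pi)$ exact calls. If $\pi=1$, allow it a prescribed number of forward passes as well. Count its output as one more query, and let $T$ bound the total number of queries. Condition on its random seed.

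We expose $U$ and the tasks gradually. Keep a counter $t$, initially $0$, and a subspace $\mathcal S$, initially $\{0\}$. The projections $P_{\mathcal S}u_i$ of all columns are always exposed.

- At every query $\theta$, add $\rho(\theta)$ to $\mathcal S$. This exposes $x=U^\top\rho(\theta)$.
- At an exact call on task $\xi$, also expose $\xi_1,\dots,\xi_{t+1}$. If $\xi_{t+1}=1$, expose $u_{t+1}$, add it to $\mathcal S$, and increase $t$ by one.
- Stop as soon as $t=n$, or $\|P_{\mathcal S}u_i\|\ge1/(6R)$ for some $i>t$.

Until the process stops, each query has $|x_i|<\frac12$ for all $i>t$. By Lemma 6(d), the exposed data then determine the reply to an exact call. They also determine the reply to a forward pass, which depends on $U$ only through $F(x)$.

Given the exposed data, the components $P_{\mathcal S^\perp}u_i$ with $i>t$ are independent Gaussians on $\mathcal S^\perp$, with variance $1/s$ in each direction. This holds by induction, because each new direction of $\mathcal S$ is determined by exposed data or by the newly exposed column. Each enlargement of $\mathcal S$ therefore adds at most $1/s$, in expectation, to $\|P_{\mathcal S}u_i\|^2$ for a column that stays hidden. There are at most $T+n$ enlargements. By Markov's inequality, the second stopping condition has probability at most $36R^2n(T+n)/s$. This is at most $0.01$ for $s$ large.

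At an exact call, the bit $\xi_{t+1}$ is either unexposed or already known to be $0$. So $t$ increases with conditional probability at most $\pi$. Its final value has mean at most $n/10$, and it reaches $n$ with probability at most $0.1$.

With probability at least $0.88$, then, $U$ is regular and the process never stops. In that case the output has $|x_n|<\frac12$, and by (11) it is not $\epsilon$-stationary. Averaging gives a fixed regular $U$ on which the algorithm fails with probability greater than $1/3$. The two choices of $\pi$ yield
$$Q_1\ge\frac n{10}\gtrsim N4^{-\ell},\qquad Q\ge\frac{n\Lambda^24^{-\ell}}{10}\gtrsim NK^216^{-\ell}.$$
Since $\ell\le3+C_1\zeta$, the theorem follows. ∎

## C. Optimal Choice of $q$

*Proof of Corollary 2.* The upper bound is the standard constant-step analysis of SGD (Ghadimi and Lan, 2013). The estimator $\mathcal G_{UFO}$ is unbiased. By Lemma 1 of Likhosherstov et al. (2021), its second moment is at most $(1/q-1)\mathbb D^2+\mathbb V^2$, and hence at most $\Sigma^2:=\mathbb D^2/q+\mathbb V^2$. Summing the descent inequality over $T$ steps of size $\eta$ gives
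$$\frac1T\sum_{k<T}\mathbb E\|\nabla\mathcal M^{(r)}(\theta_k)\|^2\le\frac\Delta{\eta T}+\frac{L\eta\Sigma^2}2 .$$
Take $\eta=\epsilon^2/(10L\Sigma^2)$ and $T=\lceil200\Delta L\Sigma^2/\epsilon^4\rceil$. The right side is at most $\epsilon^2/10$, so a uniformly random iterate is $\epsilon$-stationary with probability at least $0.9$. The expected number of corrections is $qT$, which is $O(NK^2)$ when $q\le\mathbb D^2/\mathbb V^2$.

For $q=C_{det}/C_{rnd}$, the expected time is
$$2C_{det}T\lesssim\Delta L\,(C_{det}\mathbb V^2+C_{rnd}\mathbb D^2)/\epsilon^4 .$$
Aborting at ten times the expected time leaves a success probability of at least $0.8$.

For the lower bound, we have $\zeta\le1$, so Theorem 2 forces time $\gtrsim C_{rnd}\Delta L\mathbb D^2/\epsilon^4$. Its hard problems are admissible because $\mathbb D\le\mathbb V$.

Next, repeat the construction with $\mathbb V$ in place of $\mathbb D$, but set $\mathcal L^{in}=0$ and $\mathcal L^{out}=g_\xi+h$. FOM now has no bias, and Step 3 of the proof of Theorem 2 applies to calls of both kinds. This forces time $\gtrsim C_{det}\Delta L\mathbb V^2/\epsilon^4$. The larger of the two bounds is at least half their sum. ∎
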